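# Geometric Source Extraction in High Dimensions: Low-Rank Symmetries in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Geometric algorithms for blind source separation locate a source through a symmetry of the sensor distribution. Theis, Jung, Puntonet, and Lang (2003) analyzed them for two sources and found that their cost grows exponentially with the dimension. We show that the underlying search is tractable in every dimension, for far more general symmetries than sign changes. Fix $d$ and $r$, and consider arbitrary tensors of order at most $d$ on $\mathbb R^n$, such as moments or cumulants. With polynomially many arithmetic operations, we compute a list that contains approximations to all their isolated linear symmetries $h$ of a fixed finite order with $\operatorname{rank}(h-I)\le r$. If the symmetry group is finite, the order need not be fixed. The tolerated input error is inverse polynomial in $n$ and in the condition numbers of the problem. The proof rests on a polynomial substitute for the matrix logarithm whose degree does not depend on $n$. Consequently, one symmetric block of sources can be extracted, up to a list of polynomial length, from a dependent and nonsymmetric background, provided that its symmetry is isolated and well conditioned. The exponent of the running time must grow with $r$.**

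## 1 Introduction

Blind source separation (BSS) asks for signals that are observed only through an unknown linear mixture. Independent component analysis (ICA) solves this problem for independent sources (Comon, 1994). Natural signals, however, often have dependent amplitudes (Hyvärinen, Hoyer, & Inki, 2001). One would therefore like to know which other properties of a source allow it to be found efficiently.

Geometric ICA (Puntonet & Prieto, 1995) suggests that symmetry is such a property. Theis, Jung, Puntonet, and Lang (2003) used a reflection argument to show that the true axes are fixed points of the geometric algorithm. Their FastGeo algorithm finds the fixed points by scanning one angle. They also observed that the approach needs exponentially many samples as the dimension $n$ grows.

Continuous symmetries of a tensor can be computed by linear algebra (Kayal, 2012). Discrete symmetries solve nonlinear equations, and finding them is in general at least as hard as finding graph automorphisms (Hagemeyer, 2022). Published approaches avoid this difficulty by genericity or independence. Hagemeyer (2022) assumes a covariance matrix with distinct eigenvalues. Mesters and Zwiernik (2024) identify sources with reflection-invariant moments when a contraction of the moment tensor has distinct eigenvalues. Ribot, Seigal, and Zwiernik (2025) treat generic pairwise mean-independent sources by local optimization. Johnston, Lovitz, and Vijayaraghavan (2023) solve low-rank polynomial problems on generic inputs, and Vempala and Xiao (2011) extract a subspace that is independent of the remaining data. For graphs, isomorphisms that move few vertices can be found efficiently (Schweitzer, 2011), but there the coordinates are given in advance.

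We prove a worst-case result in which no coordinates are given. For tensors of bounded order, every isolated symmetry that has a fixed finite order and moves a bounded number of dimensions can be approximated in polynomial time (theorem 2). The tolerated input error depends polynomially on the conditioning of that symmetry alone. The theorem covers sign changes of vector-valued sources, phase rotations, permutations of a few sources, and their oblique conjugates. Theorem 3 gives the consequence for BSS, also under Gaussian noise.

Theorem 4 gives a concrete case. Suppose that a complex source $U$ can be turned by $2\pi/q$, with $q\ge3$, without changing the joint source distribution, and that $\mathbb E U^q\neq0$. Then $U$ can be extracted from a noiseless mixture with any background that has $2q$ finite moments and a nonsingular second moment matrix.

The output is always a list of candidates, as the set of zeros in FastGeo is. The exponents are large, and we make no claim of practical speed.

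## 2 Basics

Fix integers $d\ge1$, $r\ge1$, and $q\ge0$, and let $n\ge2$. The letter $C$ denotes constants that depend only on $d,r,q$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean norm of vectors, matrices, and tensors, and $\|\cdot\|_{\rm op}$ for the operator norm. Cost is counted in real arithmetic operations. Square roots and gaussian random numbers have unit cost, and diagonalizing a symmetric matrix has polynomial cost.

Let $T=(T_1,\dots,T_d)$ with $T_k\in(\mathbb R^n)^{\otimes k}$, where some $T_k$ may be zero. For $n\times n$ matrices $g$ and $Y$, set

$$g\cdot T:=(g^{\otimes k}T_k)_{k\le d},\qquad Y*T:=\frac{d}{dt}\Big|_{t=0}e^{tY}\cdot T .$$

Thus $Y*T_k$ is obtained by applying $Y$ to each tensor factor in turn and adding the results. For invertible $g$,

$$Y*(g\cdot T)=g\cdot\big((g^{-1}Yg)*T\big).\tag{2.1}$$

We define the set of candidates and the residual by

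$$\mathcal V:=\{g\in\mathbb R^{n\times n}\mid \operatorname{rank}(g-I)\le r\},\qquad F(g):=(g\cdot T-T,\ g^q-I).$$

For $q=0$ the second component of $F$ vanishes, so no order is prescribed.

**Definition 1 (Rigid Symmetry).** *A symmetry of $T$ is an invertible $h\in\mathcal V$ with $F(h)=0$. Let*

$$\mathfrak m_h:=\Big\{Y\in\mathbb R^{n\times n}\ \Big|\ \sum_{j=0}^{q-1}h^jYh^{-j}=0\Big\}.$$

*The symmetry is $\gamma$-rigid if $\|Y*T\|\ge\gamma\|Y\|$ for all $Y\in\mathfrak m_h$. It is rigid if this holds for some $\gamma>0$.*

For $q=0$ the sum is empty, and $\mathfrak m_h$ consists of all matrices.

## 3 Geometric Considerations

Consider a mixture $X=AS$ of two sources, where $A$ has unit columns $a_1,a_2$. The receptive field of $a_1$ is the double cone around $a_1$ bounded by the lines through $a_1\pm a_2$. The map $A\operatorname{diag}(1,-1)A^{-1}$ fixes $a_1$ and exchanges the two halves of this field. If it preserves the distribution of $X$, then $a_1$ is a median of its field. This is the content of theorem 3 of Theis et al. (2003), and it does not need independence.

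More generally, let $S=(U,V)$, where $U$ has at most $r$ coordinates. Suppose that $(h_0U,V)$ has the same distribution as $S$, where $h_0^q=I$ with $q\ge2$ and $1$ is not an eigenvalue of $h_0$. Then $h=\operatorname{diag}(h_0,I)$ is a symmetry of the moments and cumulants of $S$, and

$$P_h:=I-\frac1q\sum_{j=0}^{q-1}h^j\tag{3.1}$$

is the coordinate projection onto $U$. Knowing $AhA^{-1}$ therefore gives $AP_hA^{-1}X=A(U,0)$, the contribution of $U$ to the sensors.

Rigidity is exactly the condition under which the equations determine $h$ locally.

**Lemma 1.**

*i. For $q\ge1$, a symmetry is rigid if and only if it is isolated among the symmetries of $T$.*

*ii. For $q=0$, a symmetry is rigid if and only if the group $\{g\in\mathrm{Gl}(n)\mid g\cdot T=T\}$ is finite.*

*iii. Let $q\ge1$, and let $S$ be bounded. Suppose that $h$ is an isolated point of the set of $g\in\mathcal V$ that satisfy $g^q=I$ and preserve the distribution of $S$. Then $h$ is a rigid symmetry of the moments of $S$ up to some finite order.*

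**Proof.** The derivative of $F(e^{tY}h)$ at $t=0$ is $(Y*T,\ \sum_{j<q}h^jYh^{-j})$. If $h$ is rigid, this map is injective, so $h$ is isolated. Conversely, let $q\ge1$ and $0\ne Y\in\mathfrak m_h$ with $Y*T=0$. Then $Y$ does not commute with $h$, since otherwise $qY=0$. Hence $e^{tY}he^{-tY}$ is a nonconstant curve of symmetries through $h$. This proves i.

The group in ii is real algebraic, so it has finitely many components. Its Lie algebra is $\{Y\mid Y*T=0\}$, which gives ii.

For iii, the spaces $\{Y\in\mathfrak m_h\mid Y*T=0\}$ decrease as $d$ grows. If none of them is zero, some $Y\ne0$ lies in all of them. Then $e^{tY}$ preserves all moments and hence the distribution of $S$. The curve above shows that $h$ is not isolated. ∎

## 4 A Polynomial Logarithm

If two symmetries $g$ and $h$ are close, then $gh^{-1}$ has a logarithm $Y$, and $Y*T=0$. Rigidity can then be applied to $Y$. This argument is local and transcendental. For an algorithm we need an exact polynomial identity that holds on all of $\mathcal V$. It exists because $gh^{-1}-I$ has rank at most $2r$ and so satisfies an equation of bounded degree.

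Let $s:=2r$ and $\mathcal C:=\mathbb R[a_1,\dots,a_s]$, where the $a_j$ are now indeterminates, and put

$$\chi(x):=x^{s+1}+a_1x^s+\dots+a_sx .$$

The ring $\mathcal O_k:=\mathcal C[x_1,\dots,x_k]/(\chi(x_1),\dots,\chi(x_k))$ is a free $\mathcal C$-module. A basis is given by the monomials of degree at most $s$ in each $x_i$, which we call reduced. The *constant term* of a polynomial is its value when all $a_j$ and all $x_i$ vanish.

**Lemma 2 (Polynomial Logarithm).** *There is a polynomial $\omega\in\mathcal C[x]$ with constant term $1$ such that $\psi(x):=x\,\omega(x)$ satisfies, for each $k\le d$ and a suitable $\lambda_k\in\mathcal O_k$,*

$$\psi(x_1)+\dots+\psi(x_k)=\lambda_k\cdot\Big(\prod_{i=1}^k(1+x_i)-1\Big)\quad\text{in }\mathcal O_k.\tag{4.1}$$

**Proof.** Since $\chi(0)=0$, we may set variables equal to zero, so it suffices to treat $k=d$. Write $\omega$ and $\lambda_d$ in reduced monomials with unknown coefficients. Equation 4.1 becomes a finite homogeneous linear system over $\mathcal C$.

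We first solve this system over $\widehat{\mathcal C}:=\mathbb R[[a_1,\dots,a_s]]$. The polynomial $\chi$ is monic, and its lower coefficients lie in the maximal ideal of $\widehat{\mathcal C}$. Weierstrass division (Lang, 2002, chapter IV, theorem 9.1), applied to one variable at a time, shows that

$$\widehat{\mathcal C}[[x_1,\dots,x_d]]/(\chi(x_1),\dots,\chi(x_d))$$

is free over $\widehat{\mathcal C}$ on the reduced monomials. Put $w:=\prod_i(1+x_i)-1$. The power series

$$\omega=\frac{\log(1+x)}{x},\qquad \lambda_d=\frac{\log(1+w)}{w}$$

satisfy equation 4.1 identically. Their remainders therefore solve the linear system over $\widehat{\mathcal C}$. Because $\chi(0)=0$, the coefficient of $x^0$ in the remainder of $\omega$ is $1$.

The ring $\widehat{\mathcal C}$ is flat over $\mathcal C$. Consequently, every solution in $\widehat{\mathcal C}$ of a homogeneous linear system over $\mathcal C$ is a $\widehat{\mathcal C}$-linear combination of solutions in $\mathcal C$ (Matsumura, 1986, theorems 8.8 and 7.6). In at least one of these polynomial solutions, the coefficient of $x^0$ in $\omega$ must be nonzero at $a=0$. Dividing this solution by that value proves the lemma. ∎

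We also need to divide by polynomials with nonzero constant term.

**Lemma 3.** *If $f\in\mathcal O_k$ has nonzero constant term, there are $\tilde f\in\mathcal O_k$ and $p\in\mathcal C$ with $\tilde ff=p$ and $p(0)=1$.*

**Proof.** Let $p$ be the determinant of multiplication by $f$ on the free module $\mathcal O_k$. By the Cayley–Hamilton theorem, $p$ is a multiple of $f$. At $a=0$ all $x_i$ are nilpotent, so multiplication by $f$ is a nonzero scalar plus a nilpotent map. Hence $p(0)\ne0$, and we normalize. ∎

All polynomials in this section are chosen independently of $n$.

## 5 Certificates for Rigid Symmetries

Let $h$ be a $\gamma$-rigid symmetry with $\gamma\le1$ and $\|h^{\pm1}\|_{\rm op}\le\kappa$, and set

$$B:=n\kappa/\gamma\ge2 .$$

Call a matrix of polynomials in the entries of $g-I$ *tame* if its degree is at most $C$ and its dimensions and coefficients are bounded by $B^C$. There are at most $n^C$ monomials of bounded degree. A bounded number of sums, products, tensor products, and substitutions therefore preserves tameness.

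**Theorem 1 (Certificate of Bounded Degree).** *There are a tame scalar polynomial $p$ with $p(h)=1$ and a tame matrix $\Lambda$ such that*

$$p(g)\,(g-h)=\Lambda(g)F(g)\qquad\text{for all }g\in\mathcal V,\tag{5.1}$$

*where $g-h$ and $F(g)$ are read as vectors.*

**Proof.** Write $f\equiv0$ if $f=\Lambda F$ on $\mathcal V$ for some tame $\Lambda$. This relation is preserved by sums and by applying tame linear maps.

For $g\in\mathcal V$, put $R:=gh^{-1}$ and $x:=R-I=(g-h)h^{-1}$. The rank of $x$ is at most $s$. Define $a_j=a_j(g)$ by

$$\det(I-tx)=1+a_1t+\dots+a_st^s.$$

Up to sign, $a_j$ is the sum of the principal $j\times j$ minors of $x$. So it is tame and vanishes at $g=h$. Write $x=W_1W_2^\top$ with $n\times s$ matrices $W_1,W_2$. Then $\chi_0(t):=\chi(t)/t$ is the characteristic polynomial of $W_2^\top W_1$, and

$$\chi(x)=W_1\,\chi_0(W_2^\top W_1)\,W_2^\top=0 .$$

Set $Y:=\psi(x)$. In equation 4.1, substitute for $x_i$ the action of $x$ on the $i$th tensor factor. These operators commute and are annihilated by $\chi$. Apply the resulting identity to $T_k$. Its left side gives $Y*T_k$. The last factor on its right side gives $R^{\otimes k}T_k-T_k$, which equals $g^{\otimes k}T_k-T_k$ because $h\cdot T=T$. Therefore

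$$Y*T\equiv0.\tag{5.2}$$

By rigidity, the map $Z\mapsto Z*T$ on $\mathfrak m_h$ has a left inverse of norm at most $1/\gamma$.

Suppose first that $q=0$. Then $Y\in\mathfrak m_h$, and equation 5.2 gives $\omega(x)x=Y\equiv0$. Lemma 3, applied to $\omega$, gives $p(a)x\equiv0$ with $p(0)=1$. Multiplying by $h$ on the right proves the claim.

Now let $q\ge1$. Put $x':=hxh^{-1}$ and

$$Z:=hYh^{-1}-Y=\psi(x')-\psi(x).$$

Since $h^q=I$, the sum $\sum_{j<q}h^jZh^{-j}$ telescopes to zero, so $Z\in\mathfrak m_h$. Equations 2.1 and 5.2 give $Z*T=h\cdot(Y*T)-Y*T\equiv0$. Hence $Z\equiv0$.

The polynomial $f(x_1,x_2):=(\psi(x_1)-\psi(x_2))/(x_1-x_2)$ has constant term $1$. Let $x_1$ act on matrices as left multiplication by $x'$, and $x_2$ as right multiplication by $x$. These operators commute and are annihilated by $\chi$. The identity

$$x'^{\,j}-x^j=\sum_{i<j}x'^{\,i}(x'-x)x^{j-1-i}$$

shows that $f(x_1,x_2)$ maps $x'-x$ to $Z$. By lemma 3 there is $p_1\in\mathcal C$ with $p_1(0)=1$ and

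$$p_1(a)\,(hRh^{-1}-R)=p_1(a)\,(x'-x)\equiv0 .$$

Conjugating by powers of $h$ and adding gives $p_1(a)(h^jRh^{-j}-R)\equiv0$ for all $j<q$. Now

$$g^q=(Rh)^q=R\,(hRh^{-1})\cdots(h^{q-1}Rh^{1-q}).$$

Replacing the factors by $R$ one at a time yields $p_1(a)(g^q-R^q)\equiv0$. Since $g^q-I$ is a component of $F$, we obtain $p_1(a)(R^q-I)\equiv0$.

Finally, $R^q-I=v(x)x$, where $v(t)=((1+t)^q-1)/t$ has constant term $q$. Lemma 3 gives $p_2\in\mathcal C$ with $p_2(0)=1$ and $p_1(a)p_2(a)x\equiv0$. Multiplying by $h$ on the right proves equation 5.1. ∎

The polynomial $p$ equals $1$ at $h$ and vanishes at every other symmetry, rigid or not. Isolated solutions of general polynomial systems have no such indicators of bounded degree. For example, singling out a point of $\{0,1\}^n$ takes degree $n$. Indicator polynomials also bound the number of solutions, as in Delsarte, Goethals, and Seidel (1977).

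**Corollary 1.** *$T$ has at most $n^C$ rigid symmetries.*

**Proof.** Their polynomials $p$ are linearly independent and have degree at most $C$. ∎

## 6 Lifting-Based Algorithm

We now turn equation 5.1 into a linear inequality. Let $D:=\max(d,q)$. Fix an integer $m=m(d,r,q)$ with $m\ge\deg p$ and $m\ge\deg\Lambda+D$. Define

$$\varphi_g:=(1,\,g-I)^{\otimes m}\in\mathbb R^N,\qquad N:=(1+n^2)^m,\qquad \mathcal L:=\operatorname{span}\{\varphi_g\varphi_g^\top\mid g\in\mathcal V\}.$$

The first coordinate of $\varphi_g$ is $1$, and the entries of $g-I$ occur among its other coordinates. Every monomial of degree at most $2m$ is an entry of $\varphi_g\varphi_g^\top$. Hence there is a linear map $\mathsf F$ on $\mathcal L$ with

$$\mathsf F(\varphi_g\varphi_g^\top)=F(g)\otimes(1,\,g-I)^{\otimes(2m-D)}.$$

Let $\hat{\mathsf F}$ be the same map built from an approximation $\hat T$ of $T$. The coefficients of $\hat{\mathsf F}-\mathsf F$ are bounded by $C\|\hat T-T\|$, so

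$$\|\hat{\mathsf F}-\mathsf F\|_{\rm op}\le n^C\|\hat T-T\|.\tag{6.1}$$

**Lemma 4.** *Let $h$ be as in section 5, and put $\varphi:=\varphi_h/\|\varphi_h\|$ and $\Phi:=\varphi\varphi^\top$. There is $b\in\mathbb R^N$ with $\langle b,\varphi\rangle=1$ and $\|b\|\le B^C$ such that*

$$\|(I-\Phi)\,\Xi\, b\|\le B^C\|\mathsf F\,\Xi\|\qquad\text{for all }\Xi\in\mathcal L .$$

**Proof.** Since $\deg p\le m$, we can choose $b$ with $\langle b,\varphi_g\rangle=\|\varphi_h\|\,p(g)$ and $\|b\|\le B^C$. Then $\langle b,\varphi\rangle=1$. Telescoping over the tensor factors gives $\varphi_g-\varphi_h=\Delta(g)(g-h)$, with $\Delta$ tame of degree at most $m-1$. For $g\in\mathcal V$, theorem 1 yields

$$(I-\Phi)\varphi_g\varphi_g^\top b=\|\varphi_h\|\,p(g)(I-\Phi)(\varphi_g-\varphi_h)=\|\varphi_h\|(I-\Phi)\Delta(g)\Lambda(g)F(g).$$

The matrix in front of $F(g)$ is tame of degree at most $2m-D$. Its coefficients form a constant matrix $\Theta$ of norm at most $B^C$ such that the right side equals $\Theta\,\mathsf F(\varphi_g\varphi_g^\top)$. By linearity, $(I-\Phi)\Xi b=\Theta\,\mathsf F\,\Xi$ on $\mathcal L$. ∎

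Thus every matrix in $\mathcal L$ with small residual maps the unknown vector $b$ almost into the line through $\varphi$. To exploit this, choose $\eta\in(0,1)$ and equip $\mathcal L$ with the inner product

$$\langle\Xi,\Xi'\rangle_*:=\langle\Xi,\Xi'\rangle+\eta^{-2}\langle\hat{\mathsf F}\Xi,\hat{\mathsf F}\Xi'\rangle .$$

**Algorithm 1.**

1. *Compute a basis of $\mathcal L$ that is orthonormal for $\langle\cdot,\cdot\rangle_*$.*
2. *Maximize $f(\Psi):=\log\det(\eta I+\Psi)-\frac12\|\Psi\|_*^2$ over those $\Psi\in\mathcal L$ for which $M:=\eta I+\Psi$ is positive definite. Stop when*

$$|\operatorname{tr}(M^{-1}\Xi)-\langle\Psi,\Xi\rangle_*|\le\|\Xi\|_*\qquad\text{for all }\Xi\in\mathcal L.\tag{6.2}$$

3. *Draw a standard gaussian element $\Gamma$ of $(\mathcal L,\langle\cdot,\cdot\rangle_*)$, and diagonalize $H:=M^{-1/2}\Gamma M^{-1/2}$.*
4. *For each vector $u$ of the eigenbasis, divide $M^{1/2}u$ by its first coordinate if this is nonzero. Read off a matrix $g$ from the coordinates that hold $g-I$ in $\varphi_g$, and add $g$ to the list.*
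5. *Repeat steps 3 and 4 a prescribed number of times.*

The ingredients have well-known predecessors. Lifting followed by diagonalization of a random pencil goes back to Jennrich's method (Harshman, 1970) and to De Lathauwer (2006); see also Johnston et al. (2023). Positive moment matrices of maximal rank were used by Lasserre, Laurent, and Rostalski (2008). Forcing such a matrix to give weight to every solution is the idea behind list decoding in Karmalkar, Klivans, and Kothari (2019) and Raghavendra and Yau (2020). What makes a lift of bounded degree sufficient in the worst case is theorem 1.

**Lemma 5.** *Steps 1 and 2 take at most $n^C\log(2/\eta)$ operations. The result of step 2 satisfies*

$$\|\Psi\|_*\le1+\sqrt N,\qquad \|M^{-1}\|_{\rm op}\le\frac{2N}\eta,\qquad \varphi^\top M^{-1}\varphi\le(2+\sqrt N)\|\Phi\|_* .$$

**Proof.** Draw $N^2$ matrices $g=I+W_1W_2^\top$ with independent gaussian $n\times r$ matrices $W_1,W_2$. A nonzero polynomial in $W_1,W_2$ vanishes with probability zero, so the matrices $\varphi_g\varphi_g^\top$ span $\mathcal L$ almost surely. Gram–Schmidt orthonormalization completes step 1.

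Write $\rho:=\|\Psi\|_*$. The eigenvalues of $M$ are at most $1+\rho\le e^\rho$. This gives

$$\sup f-f(0)\le N\log(1/\eta)+N^2/2 .$$

It also gives $\|M^{-1}\|_{\rm op}\le\eta^{-N}e^{N^2/2}$ whenever $f(\Psi)\ge f(0)$. The function $-f$ is self-concordant. The damped Newton method started at $0$ therefore increases $f$ and reduces the Newton decrement to a small $\nu$ in $O(\sup f-f(0)+\log\log(1/\nu))$ steps (Nesterov & Nemirovskii, 1994). The Hessian form of $-f$ is at most $(1+\|M^{-1}\|_{\rm op}^2)\|\Xi\|_*^2$. Hence $\nu=\eta^Ne^{-N^2}/2$ implies condition 6.2, which proves the cost bound.

Insert $\Xi=\Psi$ into condition 6.2 and use $\operatorname{tr}(M^{-1}\Psi)=N-\eta\operatorname{tr}M^{-1}$. We obtain

$$\rho^2-\rho+\eta\operatorname{tr}M^{-1}\le N,$$

which gives the first two inequalities. The choice $\Xi=\Phi$ gives the third. ∎

## 7 Accuracy

We can now state the main result.

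**Theorem 2 (Low-Rank Symmetries in Polynomial Time).** *Fix $d,r,q$. Let $\gamma,\varepsilon,\delta\in(0,1]$, $\kappa\ge1$, and $B=n\kappa/\gamma$. Let $T$ be arbitrary, and suppose that*

$$\|\hat T-T\|\le(\varepsilon/B)^C .$$

*With $\eta$ chosen from $B$ and $\varepsilon$, algorithm 1 uses at most $n^C\log(B/(\varepsilon\delta))$ operations and returns at most $n^C\log(2/\delta)$ matrices. With probability at least $1-\delta$, every $\gamma$-rigid symmetry $h$ of $T$ with $\|h^{\pm1}\|_{\rm op}\le\kappa$ lies within distance $\varepsilon$ of one of them.*

**Proof.** Fix such an $h$. Let $K=B^C\ge2$ bound $N$, $\|\varphi_h\|$, and the constants in equation 6.1 and lemma 4. We write $\alpha\preceq\beta$ if $\alpha\le K^{c}\beta$ for an absolute constant $c$. Take $\eta:=\varepsilon^2K^{-c_0}$, where the absolute constant $c_0$ is large enough for the smallness conditions below. The hypothesis is chosen so that $\|\hat T-T\|\le\eta/K$.

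Then $\|\hat{\mathsf F}-\mathsf F\|_{\rm op}\le\eta$, and hence $\|\mathsf F\Xi\|\le2\eta\|\Xi\|_*$. Together with $\mathsf F\Phi=0$ and lemma 4, this gives

$$1\le\|\Phi\|_*^2\le2,\qquad \|(I-\Phi)\Xi b\|\preceq\eta\|\Xi\|_*\quad(\Xi\in\mathcal L).\tag{7.1}$$

*Two almost parallel vectors.* Set

$$y:=M^{-1/2}\varphi,\qquad z:=M^{1/2}b,\qquad z_0:=z/\|z\|,\qquad Q:=I-z_0z_0^\top .$$

Lemma 5 gives $\|M\|_{\rm op},\|y\|,\|z\|\preceq1$ and $\|M^{-1/2}\|_{\rm op}\preceq\eta^{-1/2}$. Since $\langle y,z\rangle=1$, we also have $1/\|z\|\preceq1$. By equation 7.1,

$$Mb=\eta b+\Psi b=\alpha\varphi+e,\qquad\|e\|\preceq\eta,\tag{7.2}$$

for some real $\alpha$. Thus $z=\alpha y+M^{-1/2}e$. The sine of the angle between $y$ and $z$ is therefore $\preceq\sqrt\eta$, and so

$$\|Qy\|\preceq\sqrt\eta .\tag{7.3}$$

*An approximate eigenvector.* We have $\mathbb E\|\Gamma\|_*^2=\dim\mathcal L\le N^2$. Hence $\|\Gamma\|_*\le4N$ with probability at least $15/16$. On this event, equation 7.1 gives $\Gamma b=\beta\varphi+e'$ with $|\beta|\preceq1$ and $\|e'\|\preceq\eta$. So $Hz=\beta y+M^{-1/2}e'$, and

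$$\|QHz_0\|\preceq\sqrt\eta .\tag{7.4}$$

*A spectral gap.* Decompose $\Gamma=t\Phi+\Gamma'$ orthogonally for $\langle\cdot,\cdot\rangle_*$. The coefficient $t$ is gaussian with variance at least $1/2$, is independent of $\Gamma'$, and satisfies $|t|\le\|\Gamma\|_*$. With $H':=M^{-1/2}\Gamma'M^{-1/2}$, we have $H=H'+tyy^\top$. Define

$$\xi:=z_0^\top Hz_0=z_0^\top H'z_0+\frac{t}{\|z\|^2},\qquad H_0:=\xi z_0z_0^\top+QH'Q .$$

Then

$$H-H_0=z_0z_0^\top HQ+QHz_0z_0^\top+t\,Qyy^\top Q .$$

By equations 7.3 and 7.4, $\|H-H_0\|_{\rm op}\preceq\sqrt\eta$ on the event above.

The $N-1$ eigenvalues of $H_0$ on $z_0^\perp$ depend only on $\Gamma'$. Given $\Gamma'$, the density of $\xi$ is at most $\|z\|^2$. With probability at least $15/16$, the distance from $\xi$ to all these eigenvalues is therefore at least

$$\theta:=\frac1{32N\|z\|^2},\qquad\text{where }1/\theta\preceq1 .$$

*Recovery of $h$.* Suppose that both events occur. By the choice of $\eta$, we have $\|H-H_0\|_{\rm op}\le\theta/4$. By Weyl's inequality, $H$ has a simple eigenvalue $\tilde\xi$ within $\theta/4$ of $\xi$. Its unit eigenvector $u$ satisfies

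$$\tfrac34\theta\,\|Qu\|\le\|(H_0-\tilde\xi I)u\|\le\|H-H_0\|_{\rm op}.$$

After a change of sign, which does not affect step 4, we have $\|u-z_0\|\preceq\sqrt\eta$.

By equation 7.2, $M^{1/2}z_0=(\alpha\varphi+e)/\|z\|$. Moreover $\|z\|^2=\langle b,Mb\rangle=\alpha+\langle b,e\rangle$, so $\alpha\ge\|z\|^2/2$ for our $\eta$. Hence $M^{1/2}u$ is a nonzero multiple of $\varphi_h+e''$ with $\|e''\|\preceq\sqrt\eta$. The first coordinate of $\varphi_h$ is $1$, so step 4 returns a matrix $g$ with $\|g-h\|\preceq\sqrt\eta$. For large $c_0$, this error is at most $\varepsilon$.

One round thus finds $h$ with probability at least $7/8$. By corollary 1 there are at most $n^C$ symmetries to be found. So $\lceil\log(n^C/\delta)\rceil$ rounds find all of them with probability at least $1-\delta$. The cost follows from lemma 5. ∎

For $q=0$, lemma 1 shows that theorem 2 applies to all elements with $\operatorname{rank}(h-I)\le r$ of a finite symmetry group. If these elements generate the group, the list contains approximate generators of the whole group, even when its order is exponential in $n$. The list may also contain other matrices. Those that are not approximate symmetries can be discarded by evaluating the residual.

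## 8 Extraction of Sources

Let $X=AS+G$, where $A\in\mathrm{Gl}(n)$ and $G$ is gaussian, independent of $S$, and of unknown covariance. Let $T$ consist of the cumulant tensors of $S$ of orders $3,\dots,d$. If it is known that $G=0$, we may instead take the moment tensors of orders $1,\dots,d$. In both cases the corresponding tensors of $X$ are $A\cdot T$.

**Theorem 3.** *Let $h$ be a $\gamma$-rigid symmetry of $T$, and let $\varepsilon,\delta\in(0,1]$. Let $L$ be a known upper bound for*

$$n,\quad 1/\gamma,\quad \|A^{\pm1}\|_{\rm op},\quad\|h^{\pm1}\|_{\rm op},\quad\mathbb E\|X\|^{2d}.$$

*With $(L/(\varepsilon\delta))^C$ independent samples of $X$ and as many operations, one can compute a list of at most $n^C\log(2/\delta)$ matrices. With probability at least $1-\delta$, the list contains a matrix $g$ with $\|A^{-1}gA-h\|\le\varepsilon$. If $q\ge1$, this $g$ also satisfies*

$$\|A^{-1}P_gA-P_h\|\le\varepsilon ,$$

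*where $P_g$ is defined by equation 3.1.*

For a source block $U$ as in section 3, the signal $P_gX$ therefore consists of the contribution of $U$, the filtered noise $P_gG$, and cross-talk of size at most $\varepsilon$ in source coordinates.

**Proof.** With $\ell$ samples, each empirical moment tensor of order at most $d$ has mean square error at most $L/\ell$. Cumulant tensors are fixed polynomials in the moment tensors, and the latter have norm at most $L$. For $\ell\ge1/\delta$, Chebyshev's inequality therefore shows that the plug-in estimate satisfies

$$\|\hat T-A\cdot T\|\le L^C/\sqrt{\ell\delta}$$

with probability at least $1-\delta/2$.

By equation 2.1, $AhA^{-1}$ is an $L^{-d-3}$-rigid symmetry of $A\cdot T$. This matrix and its inverse have operator norm at most $L^3$. Apply theorem 2 with accuracy $\varepsilon L^{-C}$ and failure probability $\delta/2$. Conjugating by $A^{-1}$ and forming powers below $q$ increase the error by a factor of at most $L^C$. ∎

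## 9 Examples

We now compute $\gamma$ for two kinds of sources. Let $S=(U,V)$, where $U$ is one complex or one real source, and let $G=0$. We normalize $\mathbb E SS^\top=I$. Under the symmetries below, this can be arranged by rescaling $U$ and transforming $V$ linearly whenever $\mathbb E SS^\top$ is nonsingular. No further structure is assumed for $V$.

**Theorem 4.** *Let $T$ consist of the moments of $S$ up to order $d$. Let $\mathbb E\|S\|^d\le L$ and $0<\mu\le1$. In each of the following cases, the indicated symmetry $h$ is $\mu/(CL)$-rigid.*

*i. $U$ is complex, $d=q\ge3$, the vector $(e^{2\pi i/q}U,V)$ is distributed like $(U,V)$, and $|\mathbb E U^q|\ge\mu$.*

*ii. $U$ is real, $q=2$, $d=4$, the vector $(-U,V)$ is distributed like $(U,V)$, and all singular values of $3\,\mathbb E[U^2VV^\top]-\mathbb E[U^4]\,I$ are at least $\mu$.*

**Proof.** Let $Y\in\mathfrak m_h$ and $\tau:=\|Y*T\|$. A dot denotes the derivative along $e^{tY}S$ at $t=0$. Each moment vector differentiated below is obtained from $T$ by a linear map of norm at most $C$. Its derivative therefore has norm at most $C\tau$.

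In case i, the $V$-to-$V$ block of $Y$ and the complex-linear part of its $U$-to-$U$ block commute with $h$. Since $Y\in\mathfrak m_h$, they vanish. Thus

$$\dot U=c\,\bar U+v^\top V,\qquad \dot V=\operatorname{Re}(wU),$$

with $c\in\mathbb C$ and $v,w\in\mathbb C^{n-2}$, and $\|Y\|^2=2|c|^2+\|v\|^2+\|w\|^2$. By symmetry, a moment whose $U$-part is $U^j\bar U^k$ vanishes unless $q$ divides $j-k$. Using $\mathbb E|U|^2=2$ and $q\ge3$, we find

$$\frac d{dt}\mathbb E U^2=4c,\qquad \frac d{dt}\mathbb E[UV]=v+\bar w,$$

$$\frac d{dt}\mathbb E[U^{q-1}V]=\tfrac12\,\mathbb E[U^q]\,w+(q-1)\,c\,\mathbb E[U^{q-2}\bar UV].$$

The first equation gives $|c|\le C\tau$. The third then gives $\|w\|\le CL\tau/\mu$, and the second gives the same bound for $\|v\|$.

In case ii, we have $\dot U=v^\top V$ and $\dot V=wU$ with real $v,w$. Here

$$\frac d{dt}\mathbb E[UV]=v+w,\qquad \frac d{dt}\mathbb E[U^3V]=3\,\mathbb E[U^2VV^\top]\,v+\mathbb E[U^4]\,w .$$

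Subtracting $\mathbb E[U^4]$ times the first equation from the second gives $\mu\|v\|\le CL\tau$. The first equation then bounds $\|w\|$. ∎

Case i covers equiprobable phase-shift keying with $q\ge3$ symbols and square quadrature amplitude modulation with $q=4$. The background may depend arbitrarily on $U^q$, may be skewed, and may contain any number of gaussian components. For odd $q$, the data need not have any sign symmetry. In case ii, if $U$ happens to be independent of $V$, the condition reduces to the classical requirement of nonzero kurtosis.

## 10 Higher Ranks

The bound on the rank cannot be removed, even for exact and well-conditioned input. We use the result of Lubiw (1981) that it is NP-complete to decide whether a graph has a fixed-point-free automorphism of order two.

**Theorem 5.** *Let $d=3$ and $q=2$, and consider tensors with entries in $\{0,1\}$ all of whose symmetries are orthogonal and $1$-rigid.*

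*i. For $n\ge2r$, some such $T$ has at least $n!/((n-2r)!\,2^r r!)$ symmetries in $\mathcal V$. Hence the exponent in theorem 2 is at least $2r$.*

*ii. It is NP-hard to decide whether such a $T$ has a symmetry with $\operatorname{rank}(h-I)=n/2$.*

**Proof.** Let $T_1=0$, let $T_2$ be the adjacency matrix of a graph, and let $T_3=\sum_ie_i^{\otimes3}$. The slices of $T_3$ span the diagonal matrices, whose elements of rank one are the multiples of the $e_ie_i^\top$. An invertible matrix that preserves $T_3$ therefore maps $e_i$ to $c_ie_{\pi(i)}$ for a permutation $\pi$, and $c_i^3=1$ forces $c_i=1$. So the symmetries are the graph automorphisms of order at most two that meet the rank bound. They are $1$-rigid because

$$\|Y*T_3\|^2=9\sum_iY_{ii}^2+3\sum_{i\ne j}Y_{ij}^2\ge\|Y\|^2 .$$

For such a permutation, $\operatorname{rank}(h-I)$ is the number of its transpositions. The empty graph gives i. The rank equals $n/2$ exactly when there is no fixed point, which gives ii. ∎

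## 11 Conclusion

We have shown that the principle behind geometric ICA, finding a source by finding its symmetry, does not suffer from the curse of dimensionality. For tensors of bounded order, every rigid symmetry of bounded rank has an indicator polynomial whose degree is independent of the dimension. One concave maximization and a few random eigenvalue problems then list all such symmetries. The accuracy required of the input is polynomial in their conditioning. A symmetric source block that meets these conditions can therefore be extracted without independence and without any symmetry of the other sources.

Several questions remain open. The flatness argument in lemma 2 gives no useful value for the degree $m$, and an explicit polynomial logarithm of low degree would be a first step toward a practical method. We have not treated symmetries that lie in continuous families. We have also not given a rule for choosing among several true symmetries, which requires further knowledge of the sources, as the choice between the zeros in FastGeo does.
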